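\documentclass[envcountsame,runningheads,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{result}{Result}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\mathrm{distortion}}
\newcommand{\fair}{\mathrm{fairness}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter
\title{The Exact Trade-off Between Metric Distortion and Fairness
for a Single Winner, and Optimally Fair Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Trade-off Between Metric Distortion and Fairness}
\institute{}
\maketitle

\begin{abstract}
In metric social choice, agents rank alternatives by their distances in an
unknown metric space. The \emph{distortion} of an outcome is its worst-case
approximation ratio for the total cost. Its \emph{fairness ratio} is the
worst-case ratio for the sum of the $k$ largest agent costs, maximized over
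$k$. Goel, Hulett and Krishnaswamy proved that the fairness ratio exceeds the
distortion by less than $2$. For a single, deterministically chosen winner, we
determine the exact relationship: for every $D>1$ we give a formula for the
supremum $\Psi(D)$ of the fairness ratio over alternatives of distortion at
most $D$. The function $\Psi$ is close to a staircase, and never exceeds the
larger of $D+\frac13$ and $D$ rounded up to an odd integer. In particular,
every single-winner rule with the optimal distortion $3$ has fairness ratio at
most $10/3$, where the earlier bound was $5$, and $10/3$ is attained. For sets
of $\ell$ winners with additive costs, we show that the gap can be as large as
$2-2/\ell$ at every level of distortion. Nevertheless, we give a deterministic
polynomial-time rule with the optimal fairness ratio $3$ for every $\ell$. We
also lower the bound on the fairness ratio of Recursive Copeland from $7$ to
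$5$, which confirms a conjecture of the same authors.
\end{abstract}

\section{Introduction}
A social choice rule turns the rankings of a group of agents into a collective
decision. When the rankings come from numerical costs that the rule cannot see,
one can judge the rule by how much this missing information may cost the
group~\cite{PR06}. In the \emph{metric distortion} model~\cite{ABP15}, the costs
are distances in an arbitrary metric space, and the distortion of a rule is the
worst-case ratio of the total cost of its choice to the smallest total cost. The
best distortion of a deterministic single-winner rule is
$3$~\cite{ABP15,GHS20,KK22}.

A small total cost can hide a heavy burden on a few agents. The \emph{fairness
ratio} of Goel, Krishnaswamy and Munagala~\cite{GKM17} guards against this. It
asks that the sum of the $k$ largest agent costs be approximated for all $k$ at
once. It therefore covers the egalitarian objective ($k=1$) and the utilitarian
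one, and by approximate majorization~\cite{GM06} it also controls every $\ell_p$
norm of the costs.

Goel, Hulett and Krishnaswamy~\cite{GHK18} tied the two measures together. For
every instance $\sigma$ and every alternative $c$ of finite distortion, they
showed that
\begin{equation}\label{eq:old}
\dist(c,\sigma)\le \fair(c,\sigma)<\dist(c,\sigma)+2 .
\end{equation}
Their example of a gap close to $2$ has distortion close to $1$. It leaves open
what happens at the values of distortion that voting rules actually guarantee.
Can a rule of optimal distortion have fairness ratio close to $5$? More
generally, how much fairness does a given bound on distortion imply? Our main
theorem answers this question exactly for a single winner.

We also consider rules that select $\ell$ winners, where an agent pays the sum of
her distances to them. Inequality~\eqref{eq:old} holds for such sets too, and
applying a single-winner rule recursively preserves its distortion
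\cite[Theorems 8 and 9]{GHK18}. This gives fairness ratio at most $7$ for
Recursive Copeland, which was conjectured in~\cite{GHK18} not to be tight.
Starting from a rule of distortion $3$, it gives fairness ratio at most $5$, the
best bound we know of for deterministic rules and general $\ell$. We improve both
numbers.

\subsection{Our Results}
All rules below are deterministic, and all metrics are arbitrary. The proofs
are collected in Appendix~\ref{app}.

\subsubsection{Distortion and Fairness for Single-Winner Rules}
We replace $D+2$ in~\eqref{eq:old} by an explicit function $\Psi(D)$, defined
in~\eqref{eq:Psi}, which is smaller than $D+2$ for every $D>1$.

\begin{result}[Theorems~\ref{thm:upper} and~\ref{thm:tight}]
For every $D>1$, an alternative with distortion at most $D$ has fairness ratio
at most $\Psi(D)$, and no smaller bound is valid. For every $D\ge3$, some rule
of distortion at most $D$ has fairness ratio exactly $\Psi(D)$.
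\end{result}

The function $\Psi$ jumps just after each odd integer. Only there does the gap
approach $2$. At the odd integers themselves the gap is small.

\begin{result}[Corollaries~\ref{cor:shape} and~\ref{cor:rules}]
Distortion at most $3$ implies fairness ratio at most $10/3$, and distortion at
most $19/4$ implies fairness ratio at most $5$. For odd $D\ge 3$, the gap
$\Psi(D)-D$ is at most $1/3$, and it tends to $1/8$ as $D$ grows.
\end{result}

\subsubsection{Distortion and Fairness for Multiple-Winner Rules}
The staircase flattens as the number of winners increases.

\begin{result}[Theorem~\ref{thm:gapsets}]
For every $\ell$ and every $D>1$, some set of $\ell$ alternatives has distortion
at most $D$ and fairness ratio at least $D+2-2/\ell$.
\end{result}

Thus, for large $\ell$, knowing that a rule has distortion $3$ cannot certify a
fairness ratio much below $5$. We get past this obstacle with a new rule, Bundle
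Veto.

\begin{result}[Theorems~\ref{thm:bundle} and~\ref{thm:copeland}]
For every $\ell$, Bundle Veto runs in polynomial time and has fairness ratio
$3$, which is optimal among deterministic $\ell$-winner rules. Recursive
Copeland has fairness ratio at most $5$ for every $\ell$.
\end{result}

\subsection{Related Literature}
Copeland has distortion $5$~\cite{ABP15} and fairness ratio $5$~\cite{GKM17}.
Munagala and Wang~\cite{MW19} reached distortion $2+\sqrt5$ with their weighted
uncovered rule, and showed that its fairness ratio is at least $5$. Gkatzelis,
Halpern and Shah~\cite{GHS20} reached distortion $3$ with Plurality Matching, and
proved that this particular single-winner rule also has fairness ratio $3$. Their
proof uses the matching that certifies the winner. Theorem~\ref{thm:upper}
assumes nothing beyond the distortion bound. Randomized rules can have distortion
below $3$~\cite{CRWW24,CFH26}; we do not study them here.

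When the metric is known, Han, Jerrett and Anshelevich~\cite{HJA22} give tight
bounds for approximating the sums of the $k$ and $k'$ largest costs together, and
Han and Anshelevich~\cite{HA25} study such questions for committees. These
results, like the proof of~\eqref{eq:old}, compare objectives within one metric.
Our upper bound passes to a second metric consistent with the same rankings. To
build it we use the \emph{biased metrics} of Charikar and
Ramakrishnan~\cite{CR22} (see also~\cite{CRWW24}), together with two-slope
subadditive functions of the kind used in integer programming by Gomory and
Johnson~\cite{GJ72}.

For committees, Caragiannis, Shah and Voudouris~\cite{CSV22} let an agent pay her
distance to the $q$-th closest winner. Her ranking of committees is then
determined by her ballot, and for $q>\ell/2$ one can run a single-winner rule on
committees. With additive costs, the ballot does not determine that ranking.
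Additive costs have been studied on the line by Babashah et al.~\cite{BKSS24}.
Kizilkaya, Aggarwal and Micha~\cite{KAM26} obtain distortion $3$ for a
position-weighted generalization of the total cost, when the weights are known.
The second phase of Bundle Veto is the eating process of Ianovski and
Kondratev~\cite{IK21} and of Kizilkaya and Kempe's Simultaneous
Veto~\cite{KK23}, and the last step of its analysis follows~\cite{GHS20}. The
first phase, which resembles the transfer of surplus votes in quota rules, and
the allocation in Lemma~\ref{lem:alloc} are what we add.

\section{Preliminaries}
We follow the notation of~\cite{GHK18}.

\subsection{Social Choice Rules}
There are $N$ agents $\V$ and $m$ alternatives $\cc$. An \emph{instance} $\sigma$
assigns to each agent $v$ a strict ranking $\succ_v$ of $\cc$. We write
$a\succeq_v b$ if $a\succ_v b$ or $a=b$. An $\ell$-winner rule maps each instance
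with $m\ge\ell$ to a set of $\ell$ alternatives. When $\ell=1$ we identify the
set with its element.

Orient each pair of alternatives by majority vote, breaking ties arbitrarily.
\emph{Copeland} selects an alternative of largest out-degree in this tournament.
\emph{Recursive Copeland} does so $\ell$ times, deleting the winner each time.

\subsection{Metric Costs}
The cost of $a$ for $v$ is $d(v,a)$, where $d$ is a metric on $\V\cup\cc$ in
which distinct points may be at distance $0$. For a set $S$ we put
$d(v,S)=\sum_{a\in S}d(v,a)$. The metric is \emph{consistent} with $\sigma$ if
$a\succ_v b$ implies $d(v,a)\le d(v,b)$. To specify a metric, it is enough to give
the agents' costs.

\begin{lemma}[\cite{GKM17}]\label{lem:quad}
A nonnegative function $d$ on $\V\times\cc$ extends to a metric on $\V\cup\cc$ if
and only if $d(v,a)\le d(v,b)+d(w,b)+d(w,a)$ for all $v,w\in\V$ and $a,b\in\cc$.
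\end{lemma}

\subsection{Distortion and Fairness}
Let $\phi_k(S,d)$ be the sum of the $k$ largest of the numbers $d(v,S)$, $v\in\V$,
and let $\phi=\phi_N$. Then $\dist(S,\sigma)$ is the least $\gamma\ge1$ such that
\[
\phi(S,d)\le\gamma\,\phi(T,d)
\]
for all consistent $d$ and all $T\subseteq\cc$ with $|T|=|S|$. Likewise,
$\fair(S,\sigma)$ is the least $\gamma\ge1$ such that
$\phi_k(S,d)\le\gamma\,\phi_k(T,d)$ for all such $d$ and $T$ and all
$1\le k\le N$. The value is $\infty$ if no $\gamma$ works. The distortion and
fairness ratio of a rule are the suprema of these quantities for its output, over
all instances.

\section{Relating Distortion and Fairness Exactly}
In this section there is a single winner. Given $D>1$, write $D=1+2\lambda$. For
an integer $n\ge\lambda+1$, let
\begin{equation}\label{eq:h}
h(n)=\frac{\lambda n(2n+1)}{n(n-1)+\lambda}
    =D+\frac{(n-\lambda)(D-n)}{n(n-1)+\lambda},
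\end{equation}
and define
\begin{equation}\label{eq:Psi}
\Psi(D)=\max\Big(\{2\lceil\lambda\rceil+1\}\cup
        \{h(n): n\in\mathbb Z,\ n\ge\lambda+1\}\Big).
\end{equation}
The first term is the smallest odd integer that is at least $D$. Since
$h(n)\le D$ for $n\ge D$, only finitely many other terms matter.

\begin{theorem}\label{thm:upper}
Let $D>1$. For every instance $\sigma$ and alternative $c$,
\[
\dist(c,\sigma)\le D\quad\Longrightarrow\quad\fair(c,\sigma)\le\Psi(D).
\]
\end{theorem}

No argument confined to one metric can prove this. On the line, place $o$ at $0$,
$c$ at $D+1$, one agent at $-1$ and all others at $1$. The ratio of the total
costs of $c$ and $o$ tends to $D$ as $N$ grows, while the ratio of their largest
costs is $D+2$. The proof instead takes a metric in which $c$ is unfair and
reshapes it by a subadditive function. The result is another consistent metric,
and we apply the distortion bound there.

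The bound is exact for every $D$.

\begin{theorem}\label{thm:tight}
For every $D>1$,
\[
\sup\{\fair(c,\sigma):\ \dist(c,\sigma)\le D\}=\Psi(D).
\]
If $D\ge3$, there is a single-winner rule with distortion at most $D$ and
fairness ratio $\Psi(D)$.
\end{theorem}

For $D=3$, the construction needs only three agents. Table~\ref{tab} shows it.

\begin{table}
\centering
\begin{tabular}{c@{\qquad}l@{\qquad}l}
agent & ranking & costs, in ranking order\\\hline
$w$  & $a_1\succ o\succ a_2\succ b_1\succ c\succ b_2$ & $1,1,3,3,5,5$\\
$w'$ & $b_1\succ o\succ b_2\succ a_1\succ c\succ a_2$ & $1,1,3,3,5,5$\\
$v$  & $c\succ o\succ a_1\succ b_1\succ a_2\succ b_2$ & $2,2,4,4,6,6$
\end{tabular}
\medskip
\caption{The distortion of $c$ in this instance is $3$. In the displayed metric,
$\phi_2(c,d)=10$ and $\phi_2(o,d)=3$.}\label{tab}
\end{table}

\begin{corollary}\label{cor:shape}
For all $D>1$, $\Psi(D)\le\max\{2\lceil\lambda\rceil+1,\,D+\frac13\}<D+2$.
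Along the odd integers, $\Psi(D)-D\to\frac18$. For $D\le5$,
\[
\Psi(D)=\begin{cases}
3 & 1<D\le 19/7,\\
10(D-1)/(D+3) & 19/7\le D\le 3,\\
5 & 3<D\le 19/4,\\
21(D-1)/(D+11) & 19/4\le D\le5 .
\end{cases}
\]
\end{corollary}

\subsection{New Bounds on the Fairness of Specific Rules}
The next statements follow by substituting known distortion bounds into
Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:rules}
\begin{enumerate}
\item Every single-winner rule of distortion $3$ has fairness ratio at most
$10/3$. This includes any rule that always selects an alternative minimizing
$\dist(c,\sigma)$.
\item Every single-winner rule of distortion at most $19/4$ has fairness ratio at
most $5$. This includes the tournament rule of~\cite{CRTW25}, whose distortion is
below $4$, and the weighted uncovered rule of~\cite{MW19}. For the latter, it
matches the lower bound of $5$ proved in~\cite{MW19}.
\item Every single-winner rule of distortion at most $5$ has fairness ratio at
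most $21/4$.
\end{enumerate}
\end{corollary}

\section{Distortion and Fairness for Multiple-Winner Rules}
We first show that, for sets, the constant in~\eqref{eq:old} is within $2/\ell$
of the truth at every level of distortion.

\begin{theorem}\label{thm:gapsets}
For every $\ell\ge1$ and $D>1$, there are an instance $\sigma$ and a set $S$ of
size $\ell$ with $\dist(S,\sigma)\le D$ and $\fair(S,\sigma)\ge D+2-2/\ell$.
\end{theorem}

To obtain fairness ratio $3$, we therefore design a rule directly. For an agent
$w$ and $1\le j\le\ell$, the \emph{bundle} $B_{w,j}\in\mathbb R^{\cc}$ puts weight
$1$ on each of the first $j-1$ alternatives of $w$, weight $\ell-j+1$ on her
$j$-th alternative, and weight $0$ elsewhere. The $j$-th alternative is the
\emph{head} of the bundle. Every bundle has total weight $\ell$.

\paragraph{Bundle Veto.}
\begin{enumerate}
\item Find $q\ge0$ minimizing $\sum_{w,j}j\,q_{w,j}$ subject to
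\[
\sum_{j=1}^{\ell}q_{w,j}=1\quad(w\in\V),\qquad
\load(a):=\sum_{w,j}q_{w,j}B_{w,j}(a)\le N\quad(a\in\cc).
\]
Let $R=\{a:\load(a)=N\}$ and $r=\ell-|R|$.
\item Give each $a\notin R$ a supply of $\load(a)$. During the time interval
$[0,r)$, every agent eats, at unit speed, from her least preferred alternative
outside $R$ that still has positive supply.
\item Output $R$ together with the $r$ alternatives outside $R$ whose supplies
run out last, breaking ties by a fixed order.
\end{enumerate}
The program is feasible, since we may take $q_{w,\ell}=1$ for all $w$. The loads
sum to $\ell N$. Hence $r\ge0$, and the total supply in Step~2 is exactly $rN$.

\begin{theorem}\label{thm:bundle}
For every $\ell\ge1$, Bundle Veto runs in polynomial time and has fairness ratio
at most $3$. Every deterministic $\ell$-winner rule has fairness ratio at least
$3$.
\end{theorem}

Finally, recursion costs Copeland nothing in fairness.

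\begin{theorem}\label{thm:copeland}
For every $\ell\ge1$, Recursive Copeland has fairness ratio at most $5$.
\end{theorem}
No smaller constant works for all $\ell$, because $5$ is tight for
$\ell=1$~\cite{ABP15,GKM17}.

\section{Conclusion}
For a single winner, a distortion bound $D>1$ guarantees fairness ratio $\Psi(D)$
and nothing better. For $\ell$ winners with additive costs, the corresponding
guarantee lies between $D+2-2/\ell$ and $D+2$, yet the best fairness ratio of a
deterministic rule is still $3$. We have not determined the exact trade-off for a
fixed $\ell\ge2$.

\appendix
\section{Proofs}\label{app}

\subsection{Building Consistent Metrics}
Call a pair of functions $x:\cc\to\mathbb R_{\ge0}$ and $y:\V\to\mathbb R_{\ge0}$
\emph{admissible} if
\[
x_a\le x_b+y_v\qquad\text{whenever } a\succeq_v b .
\]
The following lemma is the biased metric construction of~\cite{CR22}, in a form
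that allows slack in $y$.

\begin{lemma}\label{lem:biased}
\begin{enumerate}
\item If $(x,y)$ is admissible, then
$d_{x,y}(v,a)=y_v+2\min\{x_b: a\succeq_v b\}$ defines a consistent metric. If
$x_o=0$, then $d_{x,y}(v,o)=y_v$.
\item If $d$ is consistent and $o\in\cc$, then $x_a=d(a,o)/2$ is admissible with
any $y$ satisfying $y_v\ge d(v,o)$ for all $v$. Moreover,
$d(v,a)\le d_{x,y}(v,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The minimum is over a smaller set when $a$ is ranked lower, which gives
consistency. The minimum is nonnegative and lies in $[x_a-y_v,x_a]$. Writing
$d'=d_{x,y}$, we get $d'(v,a)\ge y_v$ and $|d'(v,a)-2x_a|\le y_v$. Hence
\[
d'(v,a)\le2x_a+y_v\le d'(w,a)+y_w+y_v\le d'(w,a)+d'(w,b)+d'(v,b),
\]
and Lemma~\ref{lem:quad} applies. The claim about $o$ is immediate.

2. If $a\succeq_v b$, then $d(v,a)\le d(v,b)\le y_v+2x_b$. This proves the last
claim. It also gives $2x_a\le d(v,a)+d(v,o)\le2x_b+2y_v$.
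\qed\end{proof}

\subsection{The Upper Bound}
Throughout this subsection $F=\Psi(D)$, so $F\ge2\lceil\lambda\rceil+1\ge2\lambda+1$.
We first construct the reshaping function.

\begin{lemma}\label{lem:psi}
Suppose $2L+1>F$. There is a nondecreasing, subadditive, $2$-Lipschitz function
$\psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\psi(0)=0$ such that
\begin{align}
\psi(L)-\lambda\psi(1)&=2L+1-F,\label{eq:A}\\
(\lambda+1)\psi(y)-\psi(L)&\le F(y-1)\qquad\text{for all }y\in[1,L].\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Write $L=p+\alpha$ with $p$ an integer and $\alpha\in(0,1]$. Since
$L>\lceil\lambda\rceil$, we have $p\ge\lceil\lambda\rceil\ge1$.

\smallskip\noindent\emph{Choosing the parameters.}
Call a triple $(t,\beta,\kappa)$ \emph{good} if
\begin{align}
(p-\lambda)\kappa+\beta&=2(p+t)+1-F,\tag{G1}\\
(\lambda+1)\kappa&\le p\kappa+\beta,\tag{G2}\\
(\lambda+1-p)\kappa+\lambda\beta&\le Ft,\tag{G3}\\
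\lambda(p\kappa+\beta)&\le F(p+t-1).\tag{G4}
\end{align}
These conditions are linear, so the good triples form a convex set. We claim
that there is a good triple $(\alpha,\beta,\kappa)$ with
\begin{equation}\label{eq:types}
0\le\beta=\kappa\le2\alpha\qquad\text{or}\qquad\beta=2\alpha\le\kappa\le2 .
\end{equation}

For an integer $n\ge\lambda+1$ with $2n+1>F$, put $\kappa_n=(2n+1-F)/(n-\lambda)$.
Then $0<\kappa_n\le2$. Because $(n-1)(n-\lambda)+\lambda n=n(n-1)+\lambda$, the
inequality $F\ge h(n)$ is equivalent to
\begin{equation}\label{eq:kappa}
\lambda n\kappa_n\le F(n-1).
\end{equation}
This applies to $n=p+1$, and the triple $X=(1,\kappa_{p+1},\kappa_{p+1})$ is good.
Indeed, (G1) is the definition of $\kappa_{p+1}$, (G2) follows from $p\ge\lambda$,
and (G4) is~\eqref{eq:kappa}. For (G3), note that
$\lambda(p+1)-p(2\lambda+1-p)=(p-1)(p-\lambda)\ge0$. Therefore
\[
p(2\lambda+1-p)\kappa_{p+1}\le\lambda(p+1)\kappa_{p+1}\le Fp .
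\]

Suppose first that $2p+1\le F$. Then $t_0=(F-1)/2-p$ lies in $[0,\alpha)$, and
$(t_0,0,0)$ is good. Take the point with first coordinate $\alpha$ on the segment
from $(t_0,0,0)$ to $X$. Both endpoints satisfy $0\le\beta=\kappa\le2t$, so this
point satisfies~\eqref{eq:types}.

Suppose next that $2p+1>F$. Then $p>\lceil\lambda\rceil$, so $p\ge\lambda+1$ and
$\kappa_p$ is defined. For every $t\ge0$, the triple $(t,2t,\kappa_p)$ is good.
Condition (G1) is the definition of $\kappa_p$. Conditions (G2) and (G3) follow
from $p\ge\lambda+1$ and $F\ge2\lambda$. Condition (G4) follows
from~\eqref{eq:kappa} and $F\ge2\lambda$. If $2\alpha\le\kappa_p$, take
$(\alpha,2\alpha,\kappa_p)$. Otherwise take the point with first coordinate
$\alpha$ on the segment from $(\kappa_p/2,\kappa_p,\kappa_p)$ to $X$, whose
endpoints again satisfy $0\le\beta=\kappa\le2t$. This proves the claim.

\smallskip\noindent\emph{Defining the function.}
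Let $\omega$ have period $1$, with value $\beta/\alpha$ on $[0,\alpha)$ and value
$(\kappa-\beta)/(1-\alpha)$ on $[\alpha,1)$. If $\alpha=1$, the second interval is
empty and $\beta=\kappa$. By~\eqref{eq:types}, $\omega$ takes values in $[0,2]$ and
is nonincreasing on $[0,1)$. Put $\psi(u)=\int_0^u\omega$. This function is
nondecreasing and $2$-Lipschitz. An interval of length $u$ consists of
$\lfloor u\rfloor$ full periods and a remainder, and the integral over the
remainder is largest when it begins at an integer. Hence
$\psi(s+u)-\psi(s)\le\psi(u)$, so $\psi$ is subadditive.

We have $\psi(1)=\kappa$ and $\psi(j+\alpha)=j\kappa+\beta$ for integers $j\ge0$.
Thus~\eqref{eq:A} is (G1). Let $E(y)=(\lambda+1)\psi(y)-\psi(L)-F(y-1)$.
Conditions (G2), (G3) and (G4) say that $E\le0$ at $1$, at $1+\alpha$ and at
$p+\alpha$. Since $E(j+\alpha)$ is affine in $j$, it is at most $0$ for all
integers $1\le j\le p$. Finally, $E$ is affine on $[1,1+\alpha]$ and convex on each
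interval $[j+\alpha,j+1+\alpha]$. So $E\le0$ on $[1,L]$, which is~\eqref{eq:B}.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix a consistent metric $d$, an alternative $o$ and $k\le N$. We must show that
$\phi_k(c,d)\le F\phi_k(o,d)$. If the $k$-th largest of the costs $d(v,o)$ is $0$,
then
\[
\phi_k(c,d)\le\phi(c,d)\le D\phi(o,d)=D\phi_k(o,d),
\]
and we are done. Otherwise, scale $d$ so that this cost is $1$. Put
\[
x_a=\tfrac12d(a,o),\quad y_v=\max\{d(v,o),1\},\quad
z_v=\min\{x_b:c\succeq_v b\},\quad L=x_c .
\]
By Lemma~\ref{lem:biased}, $(x,y)$ is admissible and $d(v,c)\le y_v+2z_v$. Also
$\max\{0,L-y_v\}\le z_v\le L$. Let $K$ be a set of $k$ agents farthest from $c$.
Then
\begin{equation}\label{eq:topk}
\phi_k(c,d)\le\sum_{v\in K}(y_v+2z_v),\qquad
\phi_k(o,d)=k+\sum_{v\in\V}(y_v-1).
\end{equation}
If $2L+1\le F$, the first sum is at most
$k(2L+1)+\sum_{v}(y_v-1)\le F\phi_k(o,d)$. So assume $2L+1>F$, and take $\psi$
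from Lemma~\ref{lem:psi}.

Since $\psi$ is nondecreasing and subadditive, the pair $(\psi\circ x,\psi\circ y)$
is admissible. In the consistent metric that it defines, agent $v$ has cost
$\psi(y_v)$ for $o$ and cost $\psi(y_v)+2\psi(z_v)$ for $c$. The hypothesis
$\dist(c,\sigma)\le1+2\lambda$ now gives
\begin{equation}\label{eq:reshape}
\sum_{v\in\V}e_v\le0,\qquad\text{where } e_v=\psi(z_v)-\lambda\psi(y_v).
\end{equation}
We claim that every agent satisfies both
\begin{align}
y_v+2z_v&\le Fy_v+e_v,\label{eq:in}\\
0&\le F(y_v-1)+e_v.\label{eq:out}
\end{align}
For~\eqref{eq:in}, the Lipschitz bound, \eqref{eq:A} and $2\lambda\le F-1$ give
\begin{align*}
2z_v-\psi(z_v)&\le2L-\psi(L)=F-1-\lambda\psi(1),\\
\lambda\psi(y_v)&\le\lambda\psi(1)+(F-1)(y_v-1),
\end{align*}
and we add these two inequalities. For~\eqref{eq:out}, first let $y_v\le L$. From
$L\le z_v+y_v$ we get $\psi(z_v)\ge\psi(L)-\psi(y_v)$, so~\eqref{eq:out} follows
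from~\eqref{eq:B}. If $y_v>L$, then~\eqref{eq:B} at $y=L$ yields
\[
-e_v\le\lambda\psi(y_v)\le\lambda\psi(L)+2\lambda(y_v-L)\le F(L-1)+F(y_v-L),
\]
as required.

Sum~\eqref{eq:in} over $K$ and~\eqref{eq:out} over $\V\setminus K$.
By~\eqref{eq:topk} and~\eqref{eq:reshape},
\[
\phi_k(c,d)\le F\Big(k+\sum_{v\in\V}(y_v-1)\Big)+\sum_{v\in\V}e_v\le F\phi_k(o,d).
\]
\qed\end{proof}

\subsection{The Lower Bounds}
Both families of examples use one gadget. A \emph{ladder} of height $n\ge0$ has
pairwise disjoint sets of alternatives $O,S_0,\dots,S_n$ and $2n$ further
alternatives $a_1,b_1,\dots,a_n,b_n$. Some $S_i$ may be empty, but $O$ and
$S=\bigcup_iS_i$ both have size $\ell$. A \emph{ladder pair} consists of two agents
$w,w'$. Agent $w$ has the ranking
\[
(S_0\succ a_1\succ O)\succ(S_1\succ a_2\succ b_1)\succ\dots\succ
(S_{n-1}\succ a_n\succ b_{n-1})\succ(S_n\succ b_n),
\]
with each set listed in a fixed order. For $n=0$ the ranking is $S_0\succ O$. We
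number the parenthesized \emph{blocks} $0,\dots,n$. The ranking of $w'$ is obtained
by exchanging $a_i$ and $b_i$ for every $i$.

\begin{lemma}\label{lem:ladder}
Let $J=\sum_i i|S_i|$. For a ladder pair $w,w'$, every consistent metric $d$ and
every set $T$ of size $\ell$,
\[
d(w,S)+d(w',S)\le(1+2J/\ell)\big(d(w,T)+d(w',T)\big).
\]
\end{lemma}
\begin{proof}
Let $u(a)=d(w,a)+d(w',a)$ and $\delta=d(w,w')$. We show that
\begin{equation}\label{eq:rung}
u(s)\le u(t)+2i\delta\qquad\text{for } s\in S_i,\ t\notin S .
\end{equation}
This is clear for $i=0$. For $1\le j\le n$, put $p_j=d(w,a_j)+d(w',b_j)$ and
$p'_j=d(w,b_j)+d(w',a_j)$. The triangle inequality gives $p'_j\le p_j+2\delta$. The
rankings give $p_1\le u(t)$, $p_{j+1}\le p'_j$ for $j<n$, and $u(s)\le p'_i$.
Chaining these proves~\eqref{eq:rung}.

Match $S\setminus T$ with $T\setminus S$ and sum~\eqref{eq:rung} to get
$\sum_{s\in S}u(s)\le\sum_{t\in T}u(t)+2J\delta$. Finally, $\delta\le u(t)$ for
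every $t$, so $\ell\delta\le\sum_{t\in T}u(t)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:gapsets}]
Let $J=\lceil\lambda\ell\rceil-1$ and $\gamma=1+2J/\ell$, so that
$D-2/\ell\le\gamma<D$. Take a ladder of height $J$, with one member of $S$ in $S_J$
and the others in $S_0$. Then $\sum_ii|S_i|=J$. Define $x$ to be $0$ on $O$, $i$ on
$a_i$ and $b_i$, and $i+1$ on $S_i$. The agents are $M$ ladder pairs and one agent
$v^*$ who ranks the alternatives in nondecreasing order of $x$.

In block $i$ of either ladder ranking, $x$ takes values in $\{i,i+1\}$. So $x$ is
admissible with $y\equiv1$. In the metric $d_{x,y}$, every agent pays $\ell$ for
$O$, while $v^*$ pays $\ell+2(J+\ell)$ for $S$. Taking $k=1$ gives
\begin{equation}\label{eq:stair}
\fair(S,\sigma)\ge\gamma+2\ge D+2-2/\ell .
\end{equation}

Now fix any consistent $d$ and any $T$ of size $\ell$. Let $U$ be the total cost of
$T$ for the $2M$ ladder agents. By Lemma~\ref{lem:ladder}, their total cost for $S$
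is at most $\gamma U$. Summing the inequality of Lemma~\ref{lem:quad} over a
matching of $S$ with $T$ gives $d(v^*,S)\le d(v^*,T)+d(w,T)+d(w,S)$ for every $w$.
Averaging over the ladder agents,
\[
d(v^*,S)\le d(v^*,T)+\frac{1+\gamma}{2M}\,U .
\]
Thus $\dist(S,\sigma)\le\gamma+(1+\gamma)/(2M)$, which is at most $D$ for all
large $M$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:tight}]
By Theorem~\ref{thm:upper}, it suffices to reach each term of~\eqref{eq:Psi}, at
least in the limit. For $\ell=1$, the preceding construction has distortion at
most $D$. By~\eqref{eq:stair}, its fairness ratio is at least
$\gamma+2=2\lceil\lambda\rceil+1$.

Next fix an integer $n\ge\lambda+1$. Take a ladder of height $n$ with $O=\{o\}$ and
$S=S_n=\{c\}$. The agents are $M$ ladder pairs and $N'$ \emph{supporters}, who rank
$c$ first and the rest arbitrarily. Here
\[
k=2M,\qquad N'=\Big\lceil k\Big(\frac1\lambda-\frac1n\Big)\Big\rceil\ge1 .
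\]

To bound the distortion, fix a consistent $d$ and an alternative $t$. Let $U$ and
$U'$ be the total costs of $t$ for the ladder agents and for the supporters. Let
$\Delta$ be the sum of $d(w,c)-d(w,t)$ over the ladder agents.
Lemma~\ref{lem:ladder} gives $\Delta\le2nU$. Every supporter $v$ has
$d(c,t)\le d(v,c)+d(v,t)\le2d(v,t)$, so also $\Delta\le k\,d(c,t)\le2kU'/N'$.
Combining the two bounds with weights $\lambda/n$ and $1-\lambda/n$,
\[
\Delta\le2\lambda U+\Big(1-\frac\lambda n\Big)\frac{2k}{N'}U'\le2\lambda(U+U').
\]
No supporter pays more for $c$ than for $t$. Hence
$\phi(c,d)\le(1+2\lambda)\phi(t,d)$, and $\dist(c,\sigma)\le D$.

For the fairness ratio, let $x_o=0$, $x_{a_i}=x_{b_i}=i$ and $x_c=n$. Let $y$ be
$1$ on the ladder agents and $n$ on the supporters. This pair is admissible, since
$x$ takes values in $\{i,i+1\}$ on block $i$ and in $[0,n]$ everywhere. In
$d_{x,y}$, each of the $k$ ladder agents pays $2n+1$ for $c$, whereas
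$\phi_k(o,d_{x,y})\le k+(n-1)N'$. As $M\to\infty$,
\[
\fair(c,\sigma)\ge\frac{2n+1}{1+(n-1)N'/k}\longrightarrow
\frac{2n+1}{1+(n-1)(1/\lambda-1/n)}=h(n).
\]
Table~\ref{tab} is the case $\lambda=1$, $n=2$, $M=1$.

Finally let $D\ge3$. From the family that gives the maximum in~\eqref{eq:Psi},
choose instances with distinct numbers of agents in which $c$ has distortion at
most $D$ and fairness ratio tending to $\Psi(D)$. Let the rule select $c$ on these
instances, and follow a rule of distortion $3$~\cite{GHS20} on all others. Its
distortion is at most $D$, and its fairness ratio is $\Psi(D)$.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:shape}]
We use the second form of $h$ in~\eqref{eq:h}. If $\lambda\ge1$, the fraction there
has numerator at most $(\lambda+1)^2/4$ and denominator at least $(\lambda+1)^2-1$,
so it is at most $1/3$. If $\lambda\le1$, only $n=2$ matters, and $h(2)\le D+1/3$
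reduces to $(1-\lambda)(4-3\lambda)\ge0$. This proves the first claim.

For integral $\lambda$ we have $2\lceil\lambda\rceil+1=D$, and only
$\lambda+1\le n\le2\lambda+1$ matters. With $t=n/\lambda$, the fraction equals
$(t-1)(2-t)/t^2+O(1/\lambda)$, uniformly on this range. The maximum of
$(t-1)(2-t)/t^2$ is $1/8$, at $t=4/3$.

For $\lambda\le1$, we have $\Psi(D)=\max\{3,h(2)\}$ with
$h(2)=10\lambda/(2+\lambda)$. For $1<\lambda\le2$, we have
$h(3)=21\lambda/(6+\lambda)\ge36\lambda/(12+\lambda)=h(4)$, so
$\Psi(D)=\max\{5,h(3)\}$. Substituting $\lambda=(D-1)/2$ gives the stated formula.
\qed\end{proof}

\subsection{Bundle Veto}
We index bundles by pairs $e=(w,j)$ and keep only those with $q_e>0$. Let
$\eta_v(a)$ be the amount of $a$ eaten by $v$ in Step~2, with $\eta_v(a)=0$ for
$a\in R$. All supply is consumed, so
\[
\sum_a\eta_v(a)=r,\qquad\sum_v\eta_v(a)=\load(a)\quad\text{for } a\notin R .
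\]
Let $\one_R$ be the indicator vector of $R$. The key step is to redistribute the
bundles so that each agent receives exactly one unit of every member of $R$, plus
what she has eaten.

\begin{lemma}\label{lem:alloc}
There are numbers $\theta_{v,e}\ge0$ such that, for all $v$ and $e$,
\[
\sum_e\theta_{v,e}=1,\qquad\sum_v\theta_{v,e}=q_e,\qquad
\sum_e\theta_{v,e}B_e=\one_R+\eta_v .
\]
\end{lemma}
\begin{proof}
If $r=0$, the load vector is $N\one_R$, and $\theta_{v,e}=q_e/N$ works. Assume
$r\ge1$.

First, if $q_{w,j}>0$, then the first $j-1$ alternatives of $w$ lie in $R$. For
suppose that her $i$-th alternative is outside $R$, with $i<j$. Move a small amount
from $q_{w,j}$ to $q_{w,i}$. Only the load of that alternative increases, so the
solution stays feasible, and the objective decreases. This contradicts optimality.

Call a bundle \emph{inner} if its head is in $R$, and \emph{outer} otherwise. By
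the previous paragraph, an inner bundle is supported on $R$, and an outer bundle on
$R$ and its head. For an outer bundle $e$ with head $a$, set
$\theta_{v,e}=q_e\,\eta_v(a)/\load(a)$. Then $\sum_v\theta_{v,e}=q_e$, and the outer
bundles give $v$ exactly $\eta_v(a)$ of each $a\notin R$. Define
\[
g_v=\sum_{e\text{ outer}}\theta_{v,e}\,(\one_R-B_e|_R)\in\mathbb R^R .
\]
This vector is nonnegative, because an outer bundle has weight at most $1$ on each
member of $R$.

For $c\in R$, let $\mu_c$ be the sum of $q_e$ over the bundles with head $c$, and
let $H_c\in\mathbb R^R$ be their $q$-weighted average. If $\mu_c=0$, let $H_c$ put
weight $\ell$ on $c$. In either case $H_c$ has total weight $\ell$, and
$H_c(a)\le1$ for $a\ne c$. Let $A$ be the $R\times R$ matrix whose column $c$ is
$H_c-\one_R$. Its off-diagonal entries are nonpositive, its diagonal entries are
less than $\ell$, and its columns sum to $r$. So $Q=I-A/\ell$ is nonnegative, with
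column sums $1-r/\ell<1$. Consequently $A$ is invertible, and
$A^{-1}=\ell^{-1}\sum_{i\ge0}Q^i$ is nonnegative. Put $\xi_v=A^{-1}g_v\ge0$. (If $R$
is empty, there are no inner bundles and this step is vacuous.)

Every member of $R$ has load $N=\sum_eq_e$, so $\sum_eq_e(B_e|_R-\one_R)=0$.
Splitting this sum into inner and outer bundles gives $A\mu=\sum_vg_v$. Hence
$\sum_v\xi_v=\mu$. In particular, $\xi_v(c)=0$ whenever $\mu_c=0$. For an inner
bundle $e$ with head $c$, set $\theta_{v,e}=q_e\,\xi_v(c)/\mu_c$. Then
$\sum_v\theta_{v,e}=q_e$ for these bundles as well.

The equation $A\xi_v=g_v$ now reads $\sum_e\theta_{v,e}(B_e|_R-\one_R)=0$. With
$\zeta_v=\sum_e\theta_{v,e}$, we obtain
\[
\sum_e\theta_{v,e}B_e=\zeta_v\one_R+\eta_v .
\]
Comparing total weights gives $\ell\zeta_v=(\ell-r)\zeta_v+r$, so $\zeta_v=1$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:bundle}]
Step~1 is a linear program of polynomial size. Step~2 has at most $m$ phases, each
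ending when some supply runs out, and each phase requires only divisions by
integers at most $N$. So the rule runs in polynomial time.

Let $S=R\cup\{s_1,\dots,s_r\}$ be the output, with the $s_i$ in nondecreasing order
of the times at which they run out. At any time before $i$, the remaining supply
exceeds $(r-i)N$, and each alternative has supply less than $N$. Hence at least
$r-i+1$ alternatives still have positive supply, and $s_i$ is one of them. So during
$[i-1,i)$, each agent $v$ eats only alternatives $a$ with $s_i\succeq_v a$.

Fix a consistent metric $d$ and a set $T$ of size $\ell$. By the previous paragraph
and Lemma~\ref{lem:alloc},
\begin{equation}\label{eq:dom}
d(v,S)\le d(v,R)+\sum_a\eta_v(a)d(v,a)=\sum_e\theta_{v,e}\sum_aB_e(a)d(v,a).
\end{equation}
A bundle of $w$ costs $w$ no more than her first $\ell$ alternatives do, and hence
no more than $d(w,T)$. Also $\ell\,d(v,w)\le d(v,T)+d(w,T)$. Therefore
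\[
\sum_aB_{w,j}(a)d(v,a)\le\ell\,d(v,w)+\sum_aB_{w,j}(a)d(w,a)\le d(v,T)+2d(w,T).
\]
Let $\Pi_{vw}=\sum_j\theta_{v,(w,j)}$. This matrix is doubly stochastic by
Lemma~\ref{lem:alloc}, and~\eqref{eq:dom} yields
\[
d(v,S)\le d(v,T)+2\sum_w\Pi_{vw}\,d(w,T).
\]
Sum this over any set $K$ of $k$ agents. The coefficients $\sum_{v\in K}\Pi_{vw}$
lie in $[0,1]$ and add up to $k$. So the right-hand side is at most
$\phi_k(T,d)+2\phi_k(T,d)$, and the fairness ratio is at most $3$.

For the lower bound we adapt a metric from~\cite[Section 3]{GHK18}. Take $\ell+1$
agents whose sets of $\ell$ favorite alternatives are pairwise disjoint. Any set $S$
of size $\ell$ is disjoint from the favorite set $T$ of some agent $v$. Let
$d(v,a)=3$ for $a\notin T$, and let all other costs be $1$. This is a consistent
metric by Lemma~\ref{lem:quad}, with $\phi_1(S,d)=3\ell$ and $\phi_1(T,d)=\ell$.
\qed\end{proof}

\subsection{Recursive Copeland}
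The estimate~\eqref{eq:king} below is of the kind used in the single-winner
analyses of Copeland~\cite{ABP15,GKM17}. Its right-hand side is an average over all
agents, which is why it can be summed over the rounds without loss.

\begin{proof}[of Theorem~\ref{thm:copeland}]
Fix a consistent metric $d$. Suppose that $c$ wins a round in which $t$ is still
available. We claim that
\begin{equation}\label{eq:king}
d(c,t)\le4\phi(t,d)/N .
\end{equation}
A vertex of largest out-degree in a tournament reaches every vertex in at most two
steps. So there is an alternative $a$, possibly equal to $c$ or $t$, such that each
of the sets $V_1=\{v:c\succeq_v a\}$ and $V_2=\{v:a\succeq_v t\}$ contains at least
$N/2$ agents. Let $x_b=d(b,t)/2$ and $y_v=d(v,t)$. This pair is admissible by
Lemma~\ref{lem:biased}. Thus $y_v\ge x_c-x_a$ on $V_1$, $y_v\ge x_a$ on $V_2$, and
$y_v\ge x_c$ on $V_1\cap V_2$. If $x_a\ge x_c$, then
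$\sum_vy_v\ge|V_2|x_a\ge Nx_c/2$. Otherwise
\[
\sum_vy_v\ge|V_1|(x_c-x_a)+|V_2|x_a\ge Nx_c/2 .
\]
In both cases~\eqref{eq:king} follows.

Let $S$ be the output and $T$ any set of size $\ell$. Every member of $T\setminus S$
is available in every round. Match $S\setminus T$ with $T\setminus S$, and apply the
triangle inequality and~\eqref{eq:king} to each pair. For every agent $v$, this gives
\[
d(v,S)\le d(v,T)+4\phi(T,d)/N .
\]
Summing over any $k$ agents and using $k\phi(T,d)/N\le\phi_k(T,d)$, we conclude that
$\phi_k(S,d)\le5\phi_k(T,d)$.
\qed\end{proof}

\begin{thebibliography}{99}
\bibitem{ABP15} E.~Anshelevich, O.~Bhardwaj, J.~Postl.
Approximating optimal social choice under metric preferences. AAAI, 2015.

\bibitem{BKSS24} N.~Babashah, H.~Karimi, M.~Seddighin, G.~Shahkarami.
Distortion of multi-winner elections on the line metric: The polar comparison
rule. arXiv:2411.13720.

\bibitem{CFH26} Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, Q.~Ye.
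Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259.

\bibitem{CSV22} I.~Caragiannis, N.~Shah, A.~A. Voudouris.
The metric distortion of multiwinner voting. arXiv:2201.13332.

\bibitem{CR22} M.~Charikar, P.~Ramakrishnan.
Metric distortion bounds for randomized social choice. SODA, 2022.

\bibitem{CRTW25} M.~Charikar, P.~Ramakrishnan, Z.~Tan, K.~Wang.
Metric distortion for tournament voting and beyond. arXiv:2505.13630.

\bibitem{CRWW24} M.~Charikar, P.~Ramakrishnan, K.~Wang, H.~Wu.
Breaking the metric voting distortion barrier. SODA, 2024.

\bibitem{GHS20} V.~Gkatzelis, D.~Halpern, N.~Shah.
Resolving the optimal metric distortion conjecture. FOCS, 2020. arXiv:2004.07447.

\bibitem{GHK18} A.~Goel, R.~Hulett, A.~K. Krishnaswamy.
Relating metric distortion and fairness of social choice rules. arXiv:1810.01092.

\bibitem{GKM17} A.~Goel, A.~K. Krishnaswamy, K.~Munagala.
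Metric distortion of social choice rules: Lower bounds and fairness properties.
EC, 2017.

\bibitem{GM06} A.~Goel, A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or
convex costs. Algorithmica, 2006.

\bibitem{GJ72} R.~E. Gomory, E.~L. Johnson.
Some continuous functions related to corner polyhedra. Mathematical Programming,
1972.

\bibitem{HA25} Y.~Han, E.~Anshelevich.
Compatibility of max and sum objectives for committee selection and $k$-facility
location. arXiv:2507.17063.

\bibitem{HJA22} Y.~Han, C.~Jerrett, E.~Anshelevich.
Optimizing multiple simultaneous objectives for voting and facility location.
arXiv:2212.03467.

\bibitem{IK21} E.~Ianovski, A.~Y. Kondratev.
Computing the proportional veto core. AAAI, 2021.

\bibitem{KAM26} F.~E. Kizilkaya, A.~Aggarwal, E.~Micha.
Metric distortion of social welfare functions. arXiv:2608.21790.

\bibitem{KK22} F.~E. Kizilkaya, D.~Kempe.
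Plurality Veto: A simple voting rule achieving optimal metric distortion.
IJCAI, 2022.

\bibitem{KK23} F.~E. Kizilkaya, D.~Kempe.
Generalized veto core and a practical voting rule with optimal metric distortion.
EC, 2023. arXiv:2305.19632.

\bibitem{MW19} K.~Munagala, K.~Wang.
Improved metric distortion for deterministic social choice rules. EC, 2019.
arXiv:1905.01401.

\bibitem{PR06} A.~D. Procaccia, J.~S. Rosenschein.
The distortion of cardinal preferences in voting. International Workshop on
Cooperative Information Agents, 2006.
\end{thebibliography}
\end{document}
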